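# A short proof of the corridor property for the assignment problem with nearly Monge arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the axial $d$-dimensional assignment problem with a nearly Monge weight array whose infinite entries are caused by incompatible pairs of indices. Each index has at most $\lambda$ incompatible partners in each other dimension. Weiß, Knust, Shakhlevich and Waldherr proved that some optimal solution lies in a corridor of width $d(d-1)\lambda$ around the main diagonal. We prove this by one count and one exchange, applied to the lexicographically smallest optimal solution. We also show that the width cannot be reduced for any $d\ge2$ and $\lambda\ge1$.

*Keywords:* Assignment problem, Monge array, Corridor property

## 1. Introduction

In the axial $d$-dimensional assignment problem, $d\ge 2$, every $d$-tuple $\mathbf i=(i_1,\dots,i_d)\in\{1,\dots,n\}^d$ has a weight $w_{\mathbf i}$. A *solution* is a set $S$ of $n$ such tuples in which each of the values $1,\dots,n$ occurs exactly once in each dimension. It is *optimal* if it minimizes
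$$w(S)=\sum_{\mathbf i\in S}w_{\mathbf i}.$$

The problem is NP-hard already for $d=3$ [6], but it is easy for Monge arrays. For tuples $\mathbf i$ and $\mathbf j$, define $\mathbf s$ and $\mathbf t$ by
$$s_\ell=\min\{i_\ell,j_\ell\},\qquad t_\ell=\max\{i_\ell,j_\ell\},\qquad 1\le \ell\le d. \tag{1}$$
The array $W=(w_{\mathbf i})$ is a *Monge array* if
$$w_{\mathbf s}+w_{\mathbf t}\le w_{\mathbf i}+w_{\mathbf j} \tag{2}$$
for all $\mathbf i,\mathbf j$. In that case the *diagonal solution* $\{(1,\dots,1),\dots,(n,\dots,n)\}$ is optimal, see [1,2].

Motivated by satellite communication and synchronous open shop scheduling, Weiß, Knust, Shakhlevich and Waldherr [8] introduced the following extension, denoted by $\mathrm{AP}(d,\lambda)$. By an *index* we mean a value together with its dimension, so each index belongs to exactly one tuple of any solution.

- Some pairs of indices from different dimensions are declared *incompatible partners*. Each index has at most $\lambda$ partners in each of the other $d-1$ dimensions.
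- If $\mathbf i$ contains an incompatible pair, then $w_{\mathbf i}=\infty$. Otherwise $w_{\mathbf i}$ is a real number.
- The array $W$ is *nearly Monge*: inequality (2) holds whenever its four entries are finite.

Thus the $d$ indices of any tuple have, taken together, at most
$$\xi=d(d-1)\lambda \tag{3}$$
incompatible partners.

The main theorem of [8], Theorem 2 there, is the *corridor property*: there is an optimal solution all of whose tuples satisfy
$$|i_\ell-i_1|\le\xi,\qquad 1\le\ell\le d. \tag{4}$$
It yields a linear-time algorithm for fixed $d$ and $\lambda$. The topic is also treated in the thesis [7], and its application to open shops is continued in [9].

The proof in [8] repairs an optimal solution in $2(d-1)$ sweeps. For each dimension, one sweep removes the violations above the corridor and another removes those below it. The two kinds of sweep have separate counting arguments, each relying on the repairs already made. A further case analysis shows that repairing one dimension does not damage the earlier ones. We know of no shorter proof of the theorem in the literature. The closest earlier argument is due to Ćustić, Klinz and Woeginger [3, Theorem 4.3]. For a planar three-dimensional problem with Monge layers, they repeatedly take a filled cell farthest from the diagonal and use this choice to count its possible exchange partners.

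In this paper we observe that the exchange partners can be counted for any tuple of any solution, and that every such exchange makes the solution lexicographically smaller. Consequently no sweeps are needed and no invariant has to be maintained. The proof also bounds the difference between any two indices of a tuple, rather than only the differences in (4).

The ingredients are known. The exchange (1) and the use of (3) to find a compatible companion tuple come from [8], and a similar count appears in [3]. Breaking ties among optimal solutions is a standard device in uncrossing arguments. Our count is the elementary fact that an element displaced by $m$ positions in a permutation takes part in at least $m$ inversions, compare Diaconis and Graham [4]. Our contribution is the short proof obtained by combining these ideas, and an example showing that the width (3) is exact.

Section 2 contains the complete proof of the corridor property. Section 3 recalls how the linear-time algorithm follows, and Section 4 shows that the width is best possible. Section 5 applies the argument to two related problems, and Section 6 concludes.

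## 2. The corridor property for problem $\mathrm{AP}(d,\lambda)$

We write a solution as a sequence of $nd$ numbers by listing its tuples in increasing order of their first index. Solutions are compared lexicographically as such sequences. The smallest of all solutions is the diagonal one.

**Theorem 1.** *Let $S$ be the lexicographically smallest optimal solution to an instance of $\mathrm{AP}(d,\lambda)$. Then every $\mathbf i\in S$ satisfies*
$$|i_u-i_v|\le \xi=d(d-1)\lambda\qquad\text{for all } 1\le u,v\le d.$$
*In particular, $S$ satisfies (4).*

**Proof.** If $w(S)=\infty$, then all solutions are optimal and $S$ is the diagonal solution. So let $w(S)<\infty$, and suppose that $i_u-i_v>\xi$ for some $\mathbf i\in S$ and some $u,v$.

Exactly $i_u-1$ tuples $\mathbf j\in S$ have $j_u<i_u$, and exactly $i_v-1$ have $j_v<i_v$. Hence at least $i_u-i_v>\xi$ tuples $\mathbf j\in S$ satisfy
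$$j_u<i_u\quad\text{and}\quad j_v>i_v. \tag{5}$$
The indices of $\mathbf i$ have at most $\xi$ incompatible partners, each lying in just one tuple of $S$. We can therefore choose $\mathbf j\in S$ that satisfies (5) and contains none of them. As $w_{\mathbf i}$ and $w_{\mathbf j}$ are finite, no two of the $2d$ indices of $\mathbf i$ and $\mathbf j$ are incompatible.

Replace $\mathbf i,\mathbf j$ by the tuples $\mathbf s,\mathbf t$ of (1). These consist of the same $2d$ indices, so the result is a solution and $w_{\mathbf s},w_{\mathbf t}$ are finite. By (2) the new solution is optimal. In the list of tuples, the first change is that $\mathbf s$ takes the place of the earlier of $\mathbf i$ and $\mathbf j$. Now $\mathbf s$ is componentwise at most both of them, and by (5) it equals neither. So the new solution is lexicographically smaller than $S$, a contradiction. □

## 3. A linear-time algorithm for fixed $d$ and $\lambda$

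For completeness we derive the algorithmic consequence, using the layered network of [8, Section 6].

**Corollary 1** ([8]). *For fixed $d$ and $\lambda$, problem $\mathrm{AP}(d,\lambda)$ can be solved in $O(n)$ time, provided that each entry of $W$ can be accessed in constant time.*

**Proof.** For $0\le k\le n$, the vertices of layer $k$ are the sequences $(U_2,\dots,U_d)$ of $k$-element subsets of $\{1,\dots,n\}$ such that
$$\{1,\dots,k-\xi\}\subseteq U_\ell\subseteq\{1,\dots,k+\xi\},\qquad 2\le\ell\le d. \tag{6}$$
Layers $0$ and $n$ have one vertex each. Join $(U_2,\dots,U_d)$ in layer $k-1$ to each vertex of layer $k$ of the form $(U_2\cup\{i_2\},\dots,U_d\cup\{i_d\})$, by an arc of length $w_{(k,i_2,\dots,i_d)}$.

Every path from layer $0$ to layer $n$ describes a solution whose weight is the length of the path. Conversely, in a solution satisfying (4), the values used in dimension $\ell$ by the first $k$ tuples form a set $U_\ell$ satisfying (6). Such a solution is therefore described by a path. By Theorem 1, a shortest path gives an optimal solution.

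A set in (6) is determined by its intersection with $\{k-\xi+1,\dots,k+\xi\}$. So each layer has at most $4^{\xi(d-1)}$ vertices, each with a description of constant size. The network is acyclic, and both its construction and the shortest path computation take $O(n)$ time. □

## 4. Tightness of the corridor width

The proof of Theorem 1 allows every incompatible partner of $\mathbf i$ to block a different exchange. We now show that nothing is lost by this estimate.

**Theorem 2.** *For every $d\ge2$ and $\lambda\ge1$ there is an instance of $\mathrm{AP}(d,\lambda)$ with $n=\xi+1$ and finite optimal weight in which every optimal solution contains a tuple $\mathbf c$ with $c_d-c_1=\xi$.*

**Proof.** Define $\mathbf c$ by $c_u=1+(u-1)d\lambda$, so that $c_1=1$ and $c_d=n$. For $1\le u<d$ let $I_u=\{c_u,\dots,c_{u+1}\}$.

*Incompatible partners.* For all dimensions $u\ne v$ and all integers $r$ with
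$$(|u-v|-1)\lambda\le r<|u-v|\lambda,$$
make the index $c_u$ of dimension $u$ incompatible with the following index of dimension $v$:
$$c_u+r\ \text{ if } v>u,\qquad c_u-r\ \text{ if } v<u. \tag{7}$$
Since $r<d\lambda$, this value lies in $\{1,\dots,n\}$ and differs from $c_v$. Hence every incompatible pair contains exactly one index of $\mathbf c$. An index of $\mathbf c$ has $\lambda$ partners in each other dimension, and any other index has at most one.

*Weights.* Let $g_u(a)=\min\{a,c_u\}+\max\{a,c_{u+1}\}$. This function is non-decreasing, and $g_u(a)=g_u(b)$ holds if and only if $a=b$ or $a,b\in I_u$. For a tuple without incompatible pairs put
$$w_{\mathbf i}=\sum_{u=1}^{d-1}\Big(|g_u(i_u)-g_u(i_{u+1})|+\max\{i_u-i_{u+1}-1,\,0\}\Big)\ \ge 0. \tag{8}$$
Each term has the form $\varphi\big(g(i_u)-g(i_{u+1})\big)$ with $\varphi$ convex and $g$ non-decreasing. For $a\le a'$ and $b\le b'$ we have
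$$\varphi\big(g(a)-g(b)\big)+\varphi\big(g(a')-g(b')\big)\le\varphi\big(g(a)-g(b')\big)+\varphi\big(g(a')-g(b)\big),$$
because the two arguments on the left lie between the two on the right and have the same sum. So each term satisfies (2), and $W$ is nearly Monge.

*Solutions of weight zero.* Solutions $S$ correspond to sequences of permutations $\pi_1,\dots,\pi_{d-1}$ of $\{1,\dots,n\}$, where $\pi_u(i_u)=i_{u+1}$ for all $\mathbf i\in S$. By (8), $w(S)=0$ if and only if no tuple of $S$ contains an incompatible pair and, for every $u$,
$$\pi_u(a)=a\ \text{ for } a\notin I_u,\qquad \pi_u(a)\ge a-1\ \text{ for all } a. \tag{9}$$
The cycles given by $\pi_u(c_u)=c_{u+1}$ and $\pi_u(a)=a-1$ for $c_u<a\le c_{u+1}$ satisfy (9). The corresponding solution contains $\mathbf c$, so none of its tuples contains exactly one index of $\mathbf c$, and none contains an incompatible pair. The optimal weight is therefore $0$.

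*Every such solution contains $\mathbf c$.* Let $w(S)=0$. We have to show that $\pi_u(c_u)=c_{u+1}$ for all $u$. Suppose this fails for some $u$, and put
$$b=\pi_u(c_u),\qquad a=\pi_u^{-1}(c_{u+1}).$$
By (9), $c_u\le b<c_{u+1}$ and $c_u<a\le c_{u+1}$. Hence $\pi_v$ fixes $b$ for $v>u$ and fixes $a$ for $v<u$.

The tuple of $S$ with $i_u=c_u$ thus has $i_v=b$ for all $v>u$. Over these dimensions, (7) excludes the values $c_u+r$ with $0\le r<(d-u)\lambda$. Similarly, the tuple with $i_{u+1}=c_{u+1}$ has $i_v=a$ for all $v\le u$, and (7) excludes the values $c_{u+1}-r$ with $0\le r<u\lambda$. Therefore
$$a\le c_{u+1}-u\lambda=c_u+(d-u)\lambda\le b .$$
By (9), the $a-c_u$ values $c_u,\dots,a-1$ have their preimages under $\pi_u$ in $\{c_u,\dots,a\}$. Neither $c_u$ nor $a$ is such a preimage, since their images $b$ and $c_{u+1}$ are at least $a$. Only $a-c_u-1$ candidates remain, a contradiction. □

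**Example 1.** For $d=2$ and $\lambda=1$ the construction gives $\mathbf c=(1,3)$ and
$$W=\begin{pmatrix}\infty&0&0\\0&0&0\\1&0&\infty\end{pmatrix}.$$
The only optimal solution is $\{(1,3),(2,1),(3,2)\}$, and it reaches distance $\xi=2$ from the diagonal.

## 5. The corridor property for other versions of the assignment problem

Two related results, both known, follow from the same argument.

### 5.1. The bottleneck problem

In the bottleneck version [8, Section 7.3], the objective is $w(S)=\max_{\mathbf i\in S}w_{\mathbf i}$, and (2) is replaced by $\max\{w_{\mathbf s},w_{\mathbf t}\}\le\max\{w_{\mathbf i},w_{\mathbf j}\}$ for finite entries. The proof of Theorem 1 uses only two facts about the objective: it is finite exactly when no tuple of $S$ contains an incompatible pair, and the exchange does not increase it. Both remain true, so Theorem 1 holds with the same proof.

### 5.2. The planar problem with Monge layers

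Here we are given $p\le n$ real $n\times n$ Monge matrices $C^1,\dots,C^p$. We seek permutations $\pi_1,\dots,\pi_p$, no two of which agree at any point, that minimize $\sum_{k}\sum_a c^k_{a,\pi_k(a)}$. The problem is NP-hard for general matrices and every fixed $p\ge2$, see [3,5]. For Monge matrices, Theorem 4.3 of [3] gives an optimal solution with $|\pi_k(a)-a|\le 2p-2$ for all $k$ and $a$.

To recover this bound, take the optimal solution for which the concatenation of $\pi_1,\dots,\pi_p$ is lexicographically smallest. By the count leading to (5), at least $|\pi_k(a)-a|$ positions $b$ form an inversion with $a$ in $\pi_k$. For such a position $b$, swapping $\pi_k(a)$ and $\pi_k(b)$ does not increase the cost and makes the concatenation smaller, so the swap must be infeasible. This means that $\pi_k(b)=\pi_m(a)$ or $\pi_m(b)=\pi_k(a)$ for some $m\ne k$, which holds for at most $2(p-1)$ positions $b$.

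## 6. Conclusions

The corridor property of $\mathrm{AP}(d,\lambda)$ follows from a comparison of two numbers. A tuple with two indices at distance $m$ is incomparable with at least $m$ other tuples of its solution, while incompatible partners can block the exchange with at most $d(d-1)\lambda$ of them. Theorem 2 shows that the resulting width is exact over the class of all instances.

The example in Theorem 2 uses specially chosen weights. It does not decide whether a narrower corridor suffices for the max-type arrays that arise in satellite communication and synchronous open shop scheduling.
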